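# The Optimal Iteration Complexity of Training in a Few Hessian Eigendirections

Claude

*Autonomous unpublished manuscript*

## Abstract

AliAhmad and Shukla restrict each training step to the dominant aligned subspace (DAS), spanned by the $k$ Hessian eigenvectors, out of $p$, that carry the most gradient energy. Their convergence theorem gives an $\varepsilon$-stationary point in $O((p/k)\varepsilon^{-2})$ iterations, with a constant that depends on the conditioning of the step. We show that a safeguarded DAS-Newton method needs only
$$
O\!\left(\frac pk\left[\Delta\min\left\{\frac{L}{\varepsilon^{2}},\frac{\sqrt{L_2}}{\varepsilon^{3/2}}\right\}+\log\frac{L\Delta}{\varepsilon^2}\right]\right)
$$
iterations, for every $k\ge1$. Here $\Delta$ bounds the initial loss gap, and $L$ and $L_2\le\infty$ are the Lipschitz constants of the gradient and the Hessian. For each ratio $k/p\le1/2$ and in sufficiently high dimension, we prove a matching lower bound, including the logarithm. It applies to every deterministic method that moves between evaluation points along $k$ Hessian eigenvectors, however it selects them. In every dimension, the first term is also optimal among line-search methods with a sufficient-decrease property.

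## 1 Introduction

Training a neural network means minimizing a nonconvex loss $\mathcal L(\theta)$ over a large parameter vector $\theta\in\mathbb R^p$. The curvature of this loss can differ by many orders of magnitude between directions, particularly in physics-informed networks. It is therefore natural to ask how many Hessian eigendirections an optimizer has to use.

AliAhmad and Shukla (2026) keep only the eigenvectors best aligned with the gradient. Suppose that these capture a fraction $\rho_{\min}$ of the squared gradient norm, and that the reduced preconditioner has spectrum in $[m,M]$. Their main theorem shows that a line-search method reaches $\|\nabla\mathcal L\|\le\varepsilon$ within
$$
O\!\left(\frac1{\rho_{\min}}\,\frac{M^2}{m^2}\,\frac{L\Delta}{\varepsilon^2}\right)\tag{1}
$$
iterations. Its proof does not use the fact that the directions are eigenvectors, and it gives Newton steps no advantage over gradient steps.

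**Related work.** In the full space, cubic regularization needs $O(\varepsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006), which is optimal (Carmon et al., 2020). The guarantees for small subspaces are weaker. Hoang and Lewis (2026) prove stationarity for subspace Levenberg–Marquardt methods. Greedy block cubic Newton has an $O(\varepsilon^{-2})$ bound for the full gradient (Cristofari, 2024). With a fixed number $k<p$ of random coordinates, the bound of Zhao et al. (2025) contains both $(p/k)^{3/2}\varepsilon^{-3/2}$ and an $\varepsilon^{-2}$ term. The general bound of Higuchi et al. (2024) for Gaussian subspaces is at least of order $(p/k)^{3/2}\varepsilon^{-3/2}$. Gratton et al. (2023) obtain $O(\varepsilon^{-3/2}|\log\varepsilon|)$ when the subspace passes a residual test, which places no bound on its dimension. These methods can use less Hessian information than the DAS does, so the comparison concerns iteration counts only.

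Several of our tools come from earlier work. Regularization by the square root of the gradient norm is due to Mishchenko (2023) and Doikov and Nesterov (2024). Our negative-curvature safeguard follows Gratton et al. (2023). The trade-off between loss decrease and gradient contraction appears in these papers, in Hamad and Hinder (2022), and in Zhou et al. (2025). Newton steps with floored absolute eigenvalues were analysed by Paternain et al. (2019), and a regularized, perturbed full-space relative has an $O(\varepsilon^{-3/2})$ bound (arXiv:2612.15946). Our main lower bound builds on the resisting oracle of Nemirovski and Yudin (1983) and the chain functions of Carmon et al. (2020).

In this work we use the invariance of the DAS under the Hessian to improve (1), and we show that the resulting bound is optimal.

## 2 Motivation

The bound (1) leaves open whether the restriction destroys the second-order rate, whether the factor $p/k$ is necessary, and whether another selection rule could do better. We answer these questions with: (i) an $\varepsilon^{-3/2}$ bound for every DAS dimension, linear in $p/k$ and free of $M/m$ (Theorem 3); (ii) a linear rate independent of the condition number under a Polyak–Łojasiewicz inequality (Corollary 4); (iii) a bound of order $\varepsilon^{-3/2}\log(1/\varepsilon)$ for the original DAS-Newton method (Proposition 5); (iv) matching lower bounds for all selection rules (Theorem 8 and Corollary 10); and (v) a lower bound for line searches in every dimension (Proposition 11).

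## 3 Mathematical Preliminaries

### 3.1 Gradient–Hessian Alignment

At a point $\theta$, write
$$
g=\nabla\mathcal L(\theta)=\sum_i\gamma_iv_i,\qquad H=\nabla^2\mathcal L(\theta)=\sum_i\lambda_iv_iv_i^\top,
$$
with orthonormal $v_i$. The DAS index set $\mathcal A$ collects the largest values of $\gamma_i^2$. The *top-$k$ rule* takes $k$ of them. The *threshold rule* takes as few as are needed to reach $\tau\|g\|^2$, where $\tau\in(0,1]$.

Let $P$ be the projector onto the selected eigenvectors. The captured energy fraction is $\rho=\|Pg\|^2/\|g\|^2$. It satisfies $\rho\ge\rho_{\min}$, with $\rho_{\min}=k/p$ or $\rho_{\min}=\tau$ respectively. A subscript $t$ denotes evaluation at the iterate $\theta_t$.

### 3.2 DAS-Restricted Newton Step

For a floor $\delta>0$, the DAS-Newton direction of AliAhmad and Shukla is
$$
s=-\sum_{i\in\mathcal A}\frac{\gamma_i}{\max\{|\lambda_i|,\delta\}}\,v_i.\tag{2}
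$$
The *safeguarded* step equals (2) if $\lambda_i\ge-\delta$ for all $i\in\mathcal A$. Otherwise we take an index $i\in\mathcal A$ with $\lambda_i<-\delta$ and set
$$
s=\pm\frac{\|g\|}{\delta}\,v_i,\tag{3}
$$
with the sign chosen so that $g^\top s\le0$. Both steps lie in the DAS.

### 3.3 Globalization in the Full Space

The safeguarded method maintains two parameters $\kappa$ and $\sigma$, with arbitrary initial values $\kappa_0,\sigma_0>0$. They define the floor
$$
\delta(\theta)=\min\Bigl\{\kappa,\sqrt{\sigma\|\nabla\mathcal L(\theta)\|}\Bigr\}.
$$
We call $\kappa$ *active* if $\delta(\theta)=\kappa$, and call $\sigma$ active otherwise.

Let $s$ be the safeguarded step for $\delta=\delta(\theta)$, and let $D=\mathcal L(\theta)-\mathcal L(\theta+s)$. The step is accepted if
$$
D\ge\tfrac13\max\{-g^\top s,\ \delta\|s\|^2\}\tag{4}
$$
and
$$
\rho+4\log\frac{\delta(\theta+s)}{\delta(\theta)}\le\frac{20\,\delta D}{\|g\|^2},\tag{5}
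$$
where $\log0=-\infty$. After a rejection, we replace $\kappa$ by $2\kappa$ if $\kappa$ is active, and $\sigma$ by $4\sigma$ otherwise. The step is then recomputed in the same DAS. Both parameters carry over to the next iteration, and the method stops if $g=0$.

## 4 Complexity of DAS-Restricted Methods

### 4.1 Setting and standing assumptions

Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^p$ with $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, an $L$-Lipschitz gradient, and an $L_2$-Lipschitz Hessian. Norms are Euclidean or operator norms. We allow $L_2=\infty$, which gives exactly the function class behind (1). Define
$$
\mathcal N=\frac{\Delta\min\{L,\sqrt{L_2\varepsilon}\}}{\varepsilon^2}.
$$
For $\mathcal L\in\mathcal F$ we have $\|g\|^2\le2L\Delta$ whenever $\mathcal L(\theta)\le\mathcal L(\theta_0)$. We also have the Taylor bounds
$$
\mathcal L(\theta+s)\le\mathcal L(\theta)+g^\top s+\tfrac12s^\top Hs+\tfrac{L_2}6\|s\|^3,\qquad
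\|\nabla\mathcal L(\theta+s)-g-Hs\|\le\tfrac{L_2}2\|s\|^2.\tag{6}
$$
We write $T_\varepsilon$ for the first index with $\|g_t\|\le\varepsilon$. In Section 4.2, $\mathcal L\in\mathcal F$ and $0<\varepsilon<\|g_0\|$.

### 4.2 Global convergence

**Lemma 1 (Model gradient).** *Let $s$ be given by (2), and set $Q=-g^\top s$ and $w=g+Hs$. For $i\notin\mathcal A$, the $i$th eigencoordinate of $w$ is $\gamma_i$. For $i\in\mathcal A$, it is $0$ if $\lambda_i>\delta$, is $2\gamma_i$ if $\lambda_i<-\delta$, and is $(1-\lambda_i/\delta)\gamma_i$ otherwise. Moreover,*
$$
\delta\|s\|^2\le Q\le\frac{\|g\|^2}\delta,\qquad s^\top Hs\le Q,\qquad\|w\|\le2\|g\|,\qquad\sum_{i\in\mathcal A,\ |\lambda_i|\le\delta}\gamma_i^2\le\delta Q .
$$

*Proof.* Put $d_i=\max\{|\lambda_i|,\delta\}$. The selected coordinates of $w$ are $(1-\lambda_i/d_i)\gamma_i$. Summing over $\mathcal A$, we have $Q=\sum\gamma_i^2/d_i$, $\|s\|^2=\sum\gamma_i^2/d_i^2$ and $s^\top Hs=\sum\lambda_i\gamma_i^2/d_i^2$. Each inequality follows term by term. ∎

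**Lemma 2 (Acceptance).** *The safeguarded step is accepted if $\kappa$ is active and $\kappa\ge L$, or if $\sigma$ is active and $\sigma\ge L_2$.*

*Proof.* In the first case every $|\lambda_i|\le\delta$. Hence $s=-Pg/\delta$ and $Q=\delta\|s\|^2=\rho\|g\|^2/\delta$. The Lipschitz gradient gives $D\ge Q/2$. Since $\delta(\theta+s)\le\kappa=\delta$, both tests hold.

In the second case $\delta^2=\sigma\|g\|$, and both kinds of step satisfy $\|s\|\le\|g\|/\delta=\delta/\sigma$. The cubic term in (6) is therefore at most $\delta\|s\|^2/6$. With $g_+=\nabla\mathcal L(\theta+s)$, we also have
$$
e:=\|g_+-g-Hs\|\le\frac{\delta^2\|s\|^2}{2\|g\|}\le\frac{\|g\|}2,\qquad
4\log\frac{\delta(\theta+s)}{\delta}\le\log\frac{\|g_+\|^2}{\|g\|^2}.
$$

Consider step (2). Lemma 1 gives $D\ge Q-Q/2-Q/6=Q/3$, which implies (4). No selected eigenvalue is below $-\delta$, so $\|w\|^2\le(1-\rho)\|g\|^2+4\delta Q$. Since $e\le\delta Q/(2\|g\|)$,
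$$
\|g_+\|^2\le\|w\|^2+(4\|g\|+e)e\le(1-\rho)\|g\|^2+\tfrac{25}4\delta Q .
$$
Now $\log u\le u-1$ and $Q\le3D$ give (5).

Consider step (3), and put $\xi=|\lambda_i|/\delta>1$. Then
$$
D\ge-g^\top s+\Bigl(\frac\xi2-\frac16\Bigr)\delta\|s\|^2\ge-g^\top s+\frac\xi3\delta\|s\|^2 .
$$
This gives (4), and also $\delta D/\|g\|^2\ge\xi/3$. Because $\|g_+\|\le(3/2+\xi)\|g\|$, the left side of (5) is at most
$$
1+2\log(3/2+\xi)\le2+2\xi\le4\xi\le12\,\delta D/\|g\|^2.\qquad∎
$$

**Theorem 3 (Global complexity).** *Put $\bar\kappa=\max\{\kappa_0,2L\}$ and $\bar\sigma=\max\{\sigma_0,\,4\min\{L_2,\bar\kappa^2/\varepsilon\}\}$. Before reaching $\theta_{T_\varepsilon}$, the safeguarded method rejects*
$$
n_{\rm rej}\le\log_2(\bar\kappa/\kappa_0)+\log_4(\bar\sigma/\sigma_0)
$$
*steps in total. It has the following properties.*

*(a) $\sum_t\rho_t\|g_t\|^2\le3\bar\kappa\Delta$. In particular, the method stops at a stationary point or $g_t\to0$.*

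*(b)*
$$
\rho_{\min}T_\varepsilon\le\sum_{t<T_\varepsilon}\rho_t\le\frac{20\Delta\min\{\bar\kappa,\sqrt{\bar\sigma\varepsilon}\}}{\varepsilon^2}+2\log\frac{\|g_0\|}\varepsilon+3n_{\rm rej}+1.\tag{7}
$$

*(c) If $\kappa_0=L$ and $\sigma_0=\min\{L_2,L^2/\varepsilon\}$, then $n_{\rm rej}=0$ and*
$$
T_\varepsilon\le\frac1{\rho_{\min}}\Bigl(40\,\mathcal N+\log\frac{2L\Delta}{\varepsilon^2}+1\Bigr).
$$

*Proof.* By Lemma 2, $\kappa$ increases only when $\kappa<L$. Likewise, $\sigma$ increases only when $\sigma<L_2$ and $\sigma\|g_t\|<\kappa^2$. Thus every iteration with $g_t\ne0$ ends in an acceptance, $\kappa\le\bar\kappa$ always, and $\sigma\le\bar\sigma$ for $t<T_\varepsilon$. The bound on $n_{\rm rej}$ follows.

(a) Step (2) has $Q\ge\rho\|g\|^2/\bar\kappa$, and step (3) has $\delta\|s\|^2\ge\|g\|^2/\bar\kappa$. Apply (4) and use $\sum_tD_t\le\Delta$.

(b) Let $\delta_t$ and $\delta_t^+$ be the floors at $\theta_t$ and $\theta_{t+1}$, both computed with the parameters accepted at iteration $t$. Fix $1\le n<T_\varepsilon$. Summing (5) gives
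$$
\sum_{t<n}\rho_t\le20\sum_{t<n}\frac{\delta_tD_t}{\|g_t\|^2}+4\sum_{t<n}\log\frac{\delta_t}{\delta_t^+}.\tag{8}
$$
In the first sum, $\delta_t/\|g_t\|^2\le\min\{\bar\kappa,\sqrt{\bar\sigma\varepsilon}\}/\varepsilon^2$.

Iteration $t+1$ starts with the floor $\delta_t^+$, and a rejection at most doubles the floor. Also $\|g_n\|>\varepsilon$. The second sum therefore telescopes to at most
$$
n_{\rm rej}\log2+\log\frac{\min\{\kappa_0,\sqrt{\sigma_0\|g_0\|}\}}{\min\{\kappa_0,\sqrt{\sigma_0\varepsilon}\}}
\le n_{\rm rej}\log2+\frac12\log\frac{\|g_0\|}\varepsilon .
$$
These bounds do not depend on $n$, so $T_\varepsilon$ is finite. Taking $n=T_\varepsilon-1$ and adding $\rho_n\le1$ proves (7). The case $T_\varepsilon=1$ is immediate.

(c) If $\sigma_0=L_2$, Lemma 2 always applies. If $\sigma_0=L^2/\varepsilon$, then $\kappa$ is active whenever $\|g\|>\varepsilon$, and the lemma applies again. Now use $\bar\kappa=2L$, $\bar\sigma\le4L_2$ and $\|g_0\|^2\le2L\Delta$ in (7). ∎

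**Corollary 4 (Linear rate under a Polyak–Łojasiewicz condition).** *Suppose $L_2<\infty$ and $\|g_t\|^2\ge2\mu(\mathcal L(\theta_t)-\inf\mathcal L)$ for all $t$, with $\mu>0$. Then*
$$
T_\varepsilon\le\frac1{\rho_{\min}}\Bigl(2\log\frac{\|g_0\|}\varepsilon+\frac{48\sqrt{\bar\sigma}\,\Delta^{1/4}}{\mu^{3/4}}+3n_{\rm rej}+1\Bigr),
$$
*where $\bar\sigma$ and $n_{\rm rej}$ are bounded independently of $\varepsilon$.*

*Proof.* Put $\Delta_t=\mathcal L(\theta_t)-\inf\mathcal L$. The first sum on the right of (8) is at most
$$
\sqrt{\bar\sigma}\sum_t\frac{\Delta_t-\Delta_{t+1}}{(2\mu\Delta_t)^{3/4}}\le\frac{\sqrt{\bar\sigma}}{(2\mu)^{3/4}}\int_0^\Delta u^{-3/4}\,du=\frac{4\sqrt{\bar\sigma}\,\Delta^{1/4}}{(2\mu)^{3/4}}.
$$
The rest of the proof of Theorem 3(b) is unchanged. ∎

The middle term has the same form as the first phase in the full-space analysis of Nesterov and Polyak (2006).

The improved exponent of $\varepsilon$ does not depend on the safeguard.

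**Proposition 5 (The original DAS-Newton method).** *Let $L_2<\infty$. Use direction (2) at every iteration, with the fixed floor $\delta=\sqrt{L_2\varepsilon}$. Choose the step length by Armijo backtracking from $1$, with contraction factor $\beta\in(0,1)$ and Armijo constant $c_1\in(0,1/3]$. Then*
$$
T_\varepsilon=O\!\left(\frac1{\rho_{\min}}\Bigl(1+\frac{\sqrt{L_2}\,\Delta}{c_1\beta\rho_{\min}^2\,\varepsilon^{3/2}}\Bigr)\log\frac{6L\Delta}{\varepsilon^2}\right).
$$

*Proof.* Consider an iteration before $T_\varepsilon$, and put $\xi=\delta Q/\varepsilon^2$. Lemma 1 gives $L_2\|s\|\le\delta\sqrt\xi$. By (6), a step length $\alpha\le1$ decreases the loss by at least $\alpha Q(1/2-\alpha^2\sqrt\xi/6)$.

The accepted length is therefore $1$ if $\xi\le1$, and at least $\beta\xi^{-1/4}$ otherwise. In both cases the decrease is at least $c_1\beta\min\{\xi,1\}\varepsilon^2/\delta$. Call the iteration *quiet* if $\xi\le(\rho_{\min}/40)^2$. At most $1600\Delta\delta/(c_1\beta\rho_{\min}^2\varepsilon^2)$ iterations are not quiet.

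It remains to bound the length of a run of quiet iterations. Let $\psi(\lambda)=\arctan(\lambda/\delta)$ and $\Phi=g^\top\psi(H)g$. For symmetric matrices, Duhamel's formula gives $\|\sin X-\sin Y\|\le\|X-Y\|$. Combining this with $\arctan a=\int_0^\infty e^{-u}u^{-1}\sin(ua)\,du$ yields $\|\psi(X)-\psi(Y)\|\le\|X-Y\|/\delta$.

In a quiet iteration, with $+$ marking the new iterate, we thus have
$$
\|\psi(H_+)-\psi(H)\|\le\sqrt\xi,\qquad\|g_+-w\|\le\tfrac12\xi\|g\|,\qquad\|g_+\|\le\tfrac52\|g\|.
$$
By Lemma 1, replacing $g$ by $w$ increases no term of $\sum_i\psi(\lambda_i)\gamma_i^2$. Each selected term with $|\lambda_i|>\delta$ falls by at least $\frac\pi4\gamma_i^2$. These indices carry energy at least $\rho\|g\|^2-\delta Q\ge(\rho_{\min}-\xi)\|g\|^2$. Using $|\psi|\le\pi/2$, we obtain
$$
\Phi_+-\Phi\le\Bigl(-\frac\pi4(\rho_{\min}-\xi)+\frac{9\pi}8\xi+\frac{25}4\sqrt\xi\Bigr)\|g\|^2
\le-\frac{\rho_{\min}}2\|g\|^2\le-\frac{\rho_{\min}}6\bigl(\varepsilon^2+|\Phi|\bigr).
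$$
Along a quiet run, $\varepsilon^2+|\Phi|$ therefore contracts by at least the factor $1-\rho_{\min}/6$ while $\Phi$ stays positive. Once $\Phi\le0$, it grows by at least the factor $1+\rho_{\min}/6$. Before $T_\varepsilon$ it lies in $[\varepsilon^2,6L\Delta]$. Each run thus has length $O(\rho_{\min}^{-1}\log(6L\Delta/\varepsilon^2))$. ∎

### 4.3 Lower bounds for arbitrary selection rules

An *eigendirection method* starts at $\theta_0=0$ and computes $\theta_{t+1}$ deterministically from the values, gradients and full Hessians at $\theta_0,\dots,\theta_t$. Let $k_t$ be the least number of eigenvectors of $H_t$ whose span contains $\theta_{t+1}-\theta_t$.

The method may know all problem constants, use unlimited memory, take arbitrarily long steps and increase the loss. It may also choose any vector in a multiple eigenspace, so the adversary has to split eigenvalues. The next lemma provides this.

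Fix a smooth nonincreasing cutoff $\omega$ with $\omega=1$ on $(-\infty,1/2]$ and $\omega=0$ on $[1,\infty)$.

**Lemma 6 (Splitting eigenvalues).** *Fix $T\ge1$ and $r,\zeta>0$. Assign anchors to points $x_0,\dots,x_T$ in order. The point $x_t$ is its own anchor if it is farther than $2^{-t}r$ from all earlier points. Otherwise it inherits the anchor of a nearest earlier point. Then every point is within $r$ of its anchor.*

*Moreover, there is $\eta>0$, depending only on $T,r,\zeta$, with the following property. Given a symmetric matrix $\Lambda_a$ with $\|\Lambda_a\|\le1$ for each anchor $a$, there is a smooth function $h$ that equals $\frac\eta2(x-a)^\top\Lambda_a(x-a)$ near every point with anchor $a$. The function $h$ and its first three derivatives are bounded by $\zeta$.*

*Proof.* The first claim follows from $\sum_{t\ge1}2^{-t}r=r$. By induction on $t$ and the triangle inequality, points among $x_0,\dots,x_t$ with different anchors are more than $2^{-t}r$ apart.

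Put $\omega_t(x)=\omega(4^{T+1}\|x-x_t\|^2/r^2)$. Cutoffs belonging to different anchors then have disjoint supports. Take
$$
h(x)=\frac\eta2\sum_a\Bigl(1-\prod_{t:\ x_t\text{ has anchor }a}(1-\omega_t(x))\Bigr)(x-a)^\top\Lambda_a(x-a).
$$
Its derivatives of orders $0$ to $3$ are bounded by $\eta$ times a constant depending only on $T$ and $r$. ∎

Because $\eta$ is known in advance, an adversary can choose $\Lambda_a$ when $a$ is first queried and report the derivatives of $h$ at once.

We next define a family of chain functions. Fix smooth functions $A,\Psi,S$ on $\mathbb R$ such that:

- $A\ge0$ is supported in $[-2,2]$, with $A'\ge0$ on $(-\infty,1]$ and $A'\ge2$ on $[-1,1]$;
- $0\le\Psi\le1$ is supported in $[-2,2]$, with $\Psi=1$ on $[-1,1]$ and $z\Psi'(z)\le0$;
- $S$ is convex, with $S=0$ on $(-\infty,1/2]$ and $S'=1$ on $[1,\infty)$.

Put $b=10+\max|A'|$. Each link $j=1,\dots,N$ has one of two types:
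$$
\text{short: } b_j=b,\ \ B_j(z)=bS(z);\qquad\text{long: } b_j=2b,\ \ B_j(z)=bS(z)+bS(z-4).
$$
Let $G_j$ be the affine function that equals $B_j$ for large $z$. By convexity, $R_j:=B_j-G_j\ge0$.

Take orthonormal vectors $u_1,\dots,u_N$. Take subspaces $E_1,\dots,E_N$, possibly zero, that are orthogonal to one another and to all the $u_i$. For $x\in\mathbb R^p$, let $z_j=u_j^\top x$, and let $y_j$ be the projection of $x$ onto $E_j$. Define
$$
\chi_j=\omega\Bigl(\frac{\|y_j\|^2}{1+z_j^2}\Bigr),\qquad\Gamma_0=1,\qquad\Gamma_j=\chi_j\Psi(z_j-b_j),
$$
$$
F_j=G_j(z_j)+\chi_j\bigl(R_j(z_j)+\Gamma_{j-1}A(z_j)\bigr),\qquad f(x)=\tfrac12\|x\|^2-\sum_{j=1}^NF_j .\tag{9}
$$
Where $\chi_j=1$, we have $F_j=B_j(z_j)+\Gamma_{j-1}A(z_j)$, and the link acts as in an ordinary chain. Where $\chi_j=0$, the link is affine and disconnected from its neighbours. The adversary will choose $E_j$ after seeing the method's steps, so that long steps land in the second region.

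**Lemma 7 (The chain).** *There is a universal constant $C_0$ such that every function (9) satisfies:*

*(i) $f(0)-\inf f\le C_0N$;*

*(ii) $\|\nabla^2f\|\le C_0$ and $\|\nabla^3f\|\le C_0$ everywhere;*

*(iii) $\|\nabla f(x)\|\ge1/2$ whenever $z_N=0$.*

*Proof.* (i) We have $F_j\le B_j(z_j)+\max A\le2b|z_j|+\max A$. Hence $f\ge-N(2b^2+\max A)$, while $f(0)=-A(0)\le0$.

(ii) For $n=1,2,3$, the $n$th derivative of $\chi_j$ vanishes unless $\|y_j\|^2\le1+z_j^2$. The chain rule then bounds its norm by $O((1+|z_j|)^{-n})$, independently of $\dim E_j$. The function $R_j$ grows at most linearly, and its first three derivatives are bounded. So the second and third derivatives of each $F_j$ are universally bounded.

Each $F_j$ depends on at most two of the orthogonal blocks $\operatorname{span}(u_i)\oplus E_i$, and each block occurs in at most two terms. By Cauchy–Schwarz, summing over $j$ costs at most a factor of two.

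(iii) Suppose $\|\nabla f(x)\|<1/2$. Since $\omega'\le0$ and every term multiplied by $\chi_j$ in $\sum_iF_i$ is nonnegative, $y_j^\top\nabla f\ge\|y_j\|^2$. Thus $\|y_j\|<1/2$ for all $j$, and every $\chi_j$ equals $1$ near $x$.

Let $j$ be the first index with $|z_j-b_j|>1$. It exists because $z_N=0$. Then $\Gamma_{j-1}=1$ and
$$
u_j^\top\nabla f=\bigl[z_j-B_j'(z_j)-A'(z_j)\bigr]+\bigl[-\Psi'(z_j-b_j)A(z_{j+1})\bigr],
$$
where the second bracket is absent if $j=N$.

If $z_j>b_j+1$, the first bracket is $z_j-b_j>1$ and the second is nonnegative. If $z_j<b_j-1$, the second bracket is nonpositive, and the first is at most $-1$:

- for $z_j\le-1$, because $A',B_j'\ge0$;
- for $-1\le z_j\le1$, because $A'\ge2$;
- for $1\le z_j\le5$, because $B_j'\ge b$;
- for $z_j\ge5$, because it equals $z_j-b_j$.

In both cases $\|\nabla f(x)\|\ge1$, a contradiction. ∎

**Theorem 8 (Total number of eigendirections).** *There are universal constants $c,C>0$ such that the following holds. Let $\mathcal N\ge C$, $T\ge1$ and $p\ge2T+\mathcal N$. For every eigendirection method there is $\mathcal L\in\mathcal F$ on which either $T_\varepsilon>T$ or*
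$$
\sum_{t<T_\varepsilon}k_t\ge c\,p\,\mathcal N .
$$

*Proof.* **Scaling.** Put
$$
C_1=C_0+1,\qquad\lambda=\frac{\min\{L,\sqrt{L_2\varepsilon}\}}{C_1},\qquad\ell=\frac{8\varepsilon}\lambda,\qquad N=\Bigl\lfloor\frac{\mathcal N}{64C_1^2}\Bigr\rfloor .
$$
For $C$ large we have $N\ge2$ and $T+1+N\le p/2$. We take
$$
\mathcal L(\theta)=\lambda\ell^2(f+h)(\theta/\ell),
$$
where $f$ has the form (9) and $h$ comes from Lemma 6 with $r=1/(4T)$ and $\zeta=1/4$.

By Lemma 7, the second and third derivatives of $\mathcal L$ are bounded by $C_1\lambda\le L$ and $C_1\lambda/\ell\le L_2$. Its initial gap is at most $\lambda\ell^2C_1N\le\Delta$. So $\mathcal L\in\mathcal F$, and $\|\nabla\mathcal L\|\ge2\varepsilon$ wherever $z_N=0$. From now on we work with the queries $x_t=\theta_t/\ell$.

**The adversary.** Set $K=1+(2b+2)^2$ and $\nu=1/(2K+1)$. The adversary runs stages $j=1,\dots,N-1$. It answers each query with the value and derivatives of a formula given below, plus those of $h$.

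At the start of stage $j$, links $1,\dots,j-1$ are fixed. Choose $u_j$ orthogonal to all queries so far and to all earlier $u_i$. Each $E_i$ will lie in the span of the queries and of $u_1,\dots,u_i$, so $u_j$ is also orthogonal to the earlier $E_i$.

*Search phase.* While $u_j^\top x_t<3+t/T$, give each new anchor the matrix $\Lambda=0$, and answer using
$$
\tfrac12\|x\|^2-\sum_{i<j}F_i-bS(z_j)-\Gamma_{j-1}A(z_j).\tag{10}
$$

*Trap phase.* Let $t_*$ be the first time in this stage with $z_*:=u_j^\top x_{t_*}\ge3+t_*/T$. Make link $j$ short if $|z_*-b|\ge3$, and long otherwise. Put
$$
Z=\operatorname{span}\{x_0,\dots,x_{t_*},u_1,\dots,u_j\},\qquad W=\operatorname{span}(u_j)\oplus Z^\perp,\qquad n=\dim W\ge p/2 .
$$
Choose an orthonormal basis $e_1,\dots,e_n$ of $W$ with $u_j^\top e_i=n^{-1/2}$ for all $i$.

Call a query $x_t$ with $t\ge t_*$ *trapped* if $k_{t_*}+\dots+k_{t-1}\le\nu n$. At trapped queries, give each new anchor the matrix $\Lambda=\sum_i(i/n)e_ie_i^\top$, and answer using
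$$
\tfrac12\|x\|^2-\sum_{i<j}F_i-G_j(z_j).\tag{11}
$$
The first query that is not trapped ends the stage and is passed to stage $j+1$. At that moment, define $E_j$ as the span of the projections of the trapped queries onto $Z^\perp$.

The adversary stops when it has answered $x_T$ or when stage $N-1$ ends. If a trap is in progress, it defines $E_j$ in the same way. All other undetermined links are short with $E_i=\{0\}$. The remaining $u_i$, including $u_N$, are chosen orthogonal to all queries and to everything fixed before them.

**Trapped steps are sparse.** We prove by induction that, for a trapped query $x_t$, the projection $d$ of $x_t-x_{t_*}$ onto $W$ is a combination of at most $k_{t_*}+\dots+k_{t-1}$ of the $e_i$. This is trivial at $t_*$.

Suppose it holds at $t$. Let $z=u_j^\top x_t$, and let $y$ be the projection of $x_t$ onto $Z^\perp$. Then $d=(z-z_*)u_j+y$. Sparsity and Cauchy–Schwarz give $(z-z_*)^2=(u_j^\top d)^2\le\nu\|d\|^2$. Equivalently,
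$$
\|y\|^2\ge2K(z-z_*)^2.\tag{12}
$$
Every query before $t_*$ lies in $Z$ and has $u_j$-coordinate at most $z_*-1/T$. Its distance from $x_t$ is therefore at least
$$
\max\{\|y\|,\ 1/T-|z-z_*|\}\ge\frac1{2T}>r .
$$
So the anchor of $x_t$ is a trapped query of the present stage.

The terms $F_i$ with $i<j$ do not depend on the $W$-component of $x$. Hence each $e_i$ is an eigenvector of the reported Hessian, with eigenvalue $1+\eta i/n$. These eigenvalues are distinct, so every eigenvector of that Hessian is orthogonal to all but at most one $e_i$. The next step therefore changes at most $k_t$ of the $e_i$-coordinates. This completes the induction and proves (12) for every trapped query.

**The answers are consistent.** We show that the final $f$ agrees, near each answered query, with the formula used for it. A query of stage $j$ is orthogonal to $u_i$ and $E_i$ for all $i>j$. Near it, $\chi_i=1$, $B_i(z_i)=0$ and $\Gamma_i=0$ for $i>j$. Consequently,
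$$
\sum_{i>j}F_i=\Gamma_jA(z_{j+1}).
$$

A search query has $y_j=0$ and $z_j<4$. Near it, $\chi_j=1$, $B_j=bS$ and $\Gamma_j=0$ for either type of link. So $f$ equals (10).

A trapped query has $y_j=y$ and $z_j=z$. Define
$$
J=\begin{cases}(-\infty,2]\cup[b-2,b+2]&\text{for a short link},\\(-\infty,5]\cup[2b-2,2b+2]&\text{for a long link}.\end{cases}
$$
This closed set contains the supports of $R_j$, $A$ and $\Psi(\cdot-b_j)$. The choice of link type ensures $\operatorname{dist}(z_*,J)\ge1$.

If $z\notin J$, those three functions vanish near $z$. If $z\in J$, then $1+z^2\le K(z-z_*)^2$. For $z\ge0$ this follows from $z\le2b+2$, and for $z<0$ it follows from $z_*\ge3$. By (12), $\|y_j\|^2\ge2(1+z^2)$, so $\chi_j$ vanishes near the query. In both cases $F_j=G_j$ and $\Gamma_j=0$ nearby, and $f$ equals (11).

**Counting.** The method is deterministic, so its run on $\mathcal L$ is the simulated run. Every answered query has $z_N=0$ and is therefore not $\varepsilon$-stationary. If $T_\varepsilon\le T$, all $N-1$ stages have ended by time $T_\varepsilon$. Their traps involve disjoint sets of steps, and each contributes more than $\nu p/2$ to $\sum_tk_t$. The total exceeds $(N-1)\nu p/2\ge cp\mathcal N$. ∎

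**Proposition 9 (The logarithmic term).** *Let $1\le k\le p/2$ and $L\Delta>18\varepsilon^2$. For every eigendirection method with $k_t\le k$, there is $\mathcal L\in\mathcal F$ on which*
$$
T_\varepsilon\ge\frac pk\log_4\frac{L\Delta}{18\varepsilon^2}.
$$

*Proof.* Let $T$ be the ceiling of the right side. Apply Lemma 6 to the iterates, with $r=\varepsilon/(LT)$ and $\zeta=\min\{L/2,L_2,\Delta/4,\varepsilon\}$. Fix $\theta^*$ with $\|\theta^*\|^2=2\Delta/L$. Then
$$
\mathcal L(\theta)=\tfrac L4\|\theta-\theta^*\|^2+h(\theta)
$$
belongs to $\mathcal F$. For each anchor $a$, choose $\Lambda_a$ with distinct eigenvalues and with an eigenbasis in which all coordinates of $a-\theta^*$ have equal magnitude.

A step leaves at least $p-k$ of these coordinates unchanged, and $\theta_t$ is within $r$ of its anchor. With $q=\sqrt{1-k/p}$, it follows that
$$
\|\theta_{t+1}-\theta^*\|\ge q\|\theta_t-\theta^*\|-2r .
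$$
Hence $\|g_t\|\ge q^t\sqrt{L\Delta/2}-2\varepsilon$ for $t\le T$. So $\|g_t\|\le\varepsilon$ requires $q^{2t}\le18\varepsilon^2/(L\Delta)$. Finally, $q^2\ge4^{-k/p}$ because $k/p\le1/2$. ∎

**Corollary 10 (Optimal complexity).** *There is a universal constant $C$ such that, whenever $C\le\mathcal N\le k\le p/2$, the best worst-case value of $T_\varepsilon$ over $\mathcal F$ among eigendirection methods with $k_t\le k$ is*
$$
\Theta\!\left(\frac pk\Bigl[\mathcal N+\log\frac{L\Delta}{\varepsilon^2}\Bigr]\right).
$$
*The safeguarded method with the top-$k$ DAS attains this order.*

*Proof.* The method of Theorem 3(c) rejects no step before $T_\varepsilon$. It is therefore an eigendirection method, and it gives the upper bound.

For the lower bound, we may assume $c\le1/8$ in Theorem 8. Take $T=\lceil cp\mathcal N/k\rceil\le p/8+1$. For $C$ large we have $2T+\mathcal N\le p$, so the theorem gives $T_\varepsilon\ge cp\mathcal N/k$. Since $L\Delta/\varepsilon^2\ge\mathcal N\ge C$, Proposition 9 gives the logarithmic term. The larger of the two bounds is at least half their sum. ∎

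The threshold rule has $k_t\le\lceil\tau p\rceil$. Theorem 8 therefore shows that the term $\mathcal N/\tau$ in Theorem 3(c) is also optimal in high dimension.

### 4.4 A lower bound for line searches in every dimension

The next result has no dimension requirement. It allows any number of trial evaluations, and even complete knowledge of the loss. In exchange, the accepted steps $s_t=\theta_{t+1}-\theta_t$ must satisfy
$$
\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge c_1\max\Bigl\{-g_t^\top s_t,\ \min\{L\|s_t\|^2,L_2\|s_t\|^3\}\Bigr\}.\tag{13}
$$
The method of Theorem 3(c) satisfies (13) with $c_1=1/3$. This follows from (4), because its floor satisfies either $\delta=L$ or $\delta\ge L_2\|s\|$.

**Proposition 11 (Sufficient-decrease methods).** *For each $c_1\in(0,1)$ there are $c,C>0$ such that the following holds for all $p\ge1$ and $\mathcal N\ge C$. There is $\mathcal L\in\mathcal F$ on which every sequence $0=\theta_0,\dots,\theta_T$ satisfying (13) and $\|g_T\|\le\varepsilon$ has $\sum_{t<T}k_t\ge cp\mathcal N$.*

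*Proof.* Let $K_1\ge2048/c_1$ be a large constant, and put $N=\lfloor\mathcal N/(64K_1)\rfloor$. For $C$ large, $N\ge1$. Choose a smooth function $\varphi$, with universally bounded second and third derivatives, such that:

- $\varphi(0)=0$ and $-2\le\varphi'\le0$;
- $\varphi'\le-1$ on $(-\infty,N]$, and $\varphi'=0$ on $[N+1,\infty)$;
- $\varphi''=1$ on $[i,i+\frac12]$ for $i=0,\dots,N-1$.

With $u=p^{-1/2}(1,\dots,1)$, $z=u^\top x$ and $\Lambda=\operatorname{diag}(1,\dots,p)/p$, define
$$
f(x)=\varphi(z)+\tfrac12(\|x\|^2-z^2)+\tfrac\eta2x^\top\Lambda x .
$$
Then $f(0)-\inf f\le4N$. The set $\{f\le0,\ z\le N\}$ is bounded independently of $\eta$. Fix $\eta\in(0,1]$ so small that $u^\top\nabla f\le-1/2$ on this set.

Put $\mathcal L(\theta)=\lambda\ell^2f(\theta/\ell)$, with $\lambda=\min\{L,\sqrt{L_2\varepsilon}\}/K_1$ and $\ell=4\varepsilon/\lambda$. For $K_1$ large, $\mathcal L\in\mathcal F$. In the coordinates $x=\theta/\ell$, the sequence must travel from $z=0$ to $z>N$. By (13), a step $s$ in these coordinates decreases $f$ by
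$$
D\ge c_1\max\bigl\{-\nabla f^\top s,\ K_1\min\{\|s\|^2,\|s\|^3\}\bigr\}.
$$

A step of length at least $1/8$ has $D\ge c_1K_1\|s\|/64$. Such steps therefore have total length at most $256N/(c_1K_1)\le N/8$. The intervals $[i+\frac18,i+\frac38]$, for $0\le i<N$, have total length $N/4$ and must all be crossed. So the shorter steps whose $z$-range meets one of them satisfy $\sum|u^\top s|\ge N/8$.

Each of these shorter steps stays in a slab $i\le z\le i+\frac12$. There the Hessian is $I+\eta\Lambda$, whose eigenvectors are the coordinate axes. Hence $|u^\top s|\le\sqrt{k_t/p}\,\|s\|$. Moreover,
$$
D\le-\nabla f^\top s-\tfrac12\|s\|^2\le D/c_1-\tfrac12\|s\|^2,
$$
so $\|s\|^2\le2D/c_1$. Cauchy–Schwarz now gives
$$
\Bigl(\frac N8\Bigr)^2\le\frac{\sum_{t<T}k_t}p\cdot\frac{8N}{c_1}.
$$
Thus $\sum_{t<T}k_t\ge c_1pN/512$. ∎

### 4.5 Correspondence with AliAhmad and Shukla (2026)

Theorem 3(a) gives the conclusion of their global convergence theorem (their Appendix C.3) on the same function class. It replaces their constant of order $LM^2/m^2$ by $3\max\{\kappa_0,2L\}$. For their DAS-Newton method with floor $\delta\le L$, that constant is of order $L^3/\delta^2$.

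When the Hessian is Lipschitz, Theorem 3(b) lowers the exponent of $1/\varepsilon$ from $2$ to $3/2$ and keeps the factor $1/\rho_{\min}$. It requires no knowledge of $L$, $L_2$ or $\varepsilon$. Proposition 5 lowers the exponent for their algorithm itself, at the cost of a logarithm and a larger power of $1/\rho_{\min}$.

Under a Polyak–Łojasiewicz inequality, their bound for DAS-restricted gradient descent requires order $L/(\mu\rho_{\min})$ iterations per additional digit. Corollary 4 requires $O(1/\rho_{\min})$. Unlike their local Newton analysis, it permits a singular Hessian at the solution, as occurs in overparameterized networks.

## 5 Discussion

### 5.1 Interpretation of the Results

In the settings of Corollary 10 and Proposition 11, no rule for selecting $k$ Hessian eigenvectors improves on the term $(p/k)\mathcal N$ by more than a constant factor. Gradient alignment attains this term.

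Any further saving must come from properties of the loss beyond smoothness. Inequality (7) accounts for one such property, because it bounds the sum of the energy fractions actually captured. If a few eigenvectors capture a constant fraction at each step, then a few directions per step achieve the full-space second-order rate.

### 5.2 Limitations

All results concern exact full-batch derivatives. They count iterations and eigendirections, and do not include the cost of an eigendecomposition. We do not analyse bases built from a Gauss–Newton matrix.

Corollary 10 covers deterministic methods that evaluate the loss only at their iterates. At a fixed ratio $k/p$, its condition $k\ge\mathcal N$ is a high-dimension requirement. For smaller $k$, or for methods that discard trial points, the matching lower bound of order $(p/k)\mathcal N$ is proved only under (13).

### 5.3 Open Questions

**Can the two lower bounds be combined?** We do not know whether $\Omega(p\mathcal N)$ iterations are necessary for $k=1$ without (13), or whether randomization helps.

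**Is the safeguard necessary?** It remains open whether the original direction (2) attains the bound of Theorem 3.
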